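\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bHM}{\mathbb{HM}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Parameter-Dependent\\ Yakubovich Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a self-contained proof of Gusev's parameter-dependent
Yakubovich lemma. The lemma concerns a strict frequency-domain inequality on
the kernel of a matrix pencil, over an arc of a circle or a line, with data
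depending continuously on a point of a compact space. It says that this
inequality holds exactly when a linear matrix inequality (LMI) has a
continuous solution. The inequality may be matrix-valued if the kernels have
dimension at most one. The main step is a short proof of the generalized
Kalman--Yakubovich--Popov lemma of Iwasaki and Hara. An endpoint of the arc
is sent to infinity, after which the dual variable is decomposed by
diagonalizing one skew-Hermitian matrix. No canonical form for a pair of
Hermitian forms and no norm-constrained matrix completion are needed. We also
derive Gusev's reduction of a strict, polynomially parametrized LMI to
parameter-independent LMIs, on nonempty domains given by nested polynomial
bounds.
\end{abstract}

\section{Introduction}

The Kalman--Yakubovich--Popov (KYP) lemma turns an inequality required at
infinitely many frequencies into one LMI. Iwasaki and Hara \cite{IH} extended
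its strict form to matrix pencils and to arcs of circles and lines. Gusev
\cite{G} let the data depend continuously on a point of a compact space, and
stated that the LMI then has a continuous solution \cite[Theorem~6]{G}. From
this parameter-dependent Yakubovich lemma he obtained a procedure that removes
polynomial parameters from a strict LMI \cite[Theorem~7]{G}.

We prove both results, as Theorems~\ref{main} and~\ref{elim} below, under
hypotheses that include those of \cite{G}. In \cite{G} the theorem of Iwasaki
and Hara is quoted and the other proofs are not written out. The difficulty
lies in the quoted theorem, so we prove it too. Beyond elementary linear
algebra and topology, we use only the separation of a point from an open
convex set and, for polynomial solutions, the Weierstrass approximation
theorem.

The shortest route previously known to us goes through duality
\cite{R,IMF,IH,PV}; see also \cite{YD}. Separation produces a positive
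semidefinite matrix, which has to be split into rank-one terms, each belonging
to a frequency on the arc. A self-contained account of this splitting is given
by Chao and Vandenberghe \cite[Theorem~1 and Appendix~B]{CV}. First, the two
Hermitian forms that describe the arc are brought to a simultaneous canonical
form. A full circle is then handled by Rantzer's factorization lemma \cite{R}.
A proper arc needs a harder lemma, which goes back to \cite{IMF}: if
$FE^*+EF^*=0$ and $FF^*\le EE^*$, then $F=ET$ with $T$ a skew-Hermitian
contraction. These relations determine only part of $T$, and the rest must be
constructed without increasing the norm.

We keep the separation argument and replace the splitting. The terms that
belong to an \emph{endpoint} of the arc contribute nothing to either dual
constraint, so they can all be removed at the start. After that $E$ has a left
inverse, $T$ is unique, and its properties are read off by cancelling $E$.
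Thus the canonical form, both factorization lemmas and the completion of $T$
drop out, and one computation covers arcs, full circles and single points.

The new material is this proof of Lemma~\ref{split}. The statement of that
lemma is known, and the remaining arguments are standard. Removing mass at a
chosen point is also an old idea in other settings. It underlies the canonical
representations of moment theory \cite{KN}, and its use at an endpoint is a
finite-dimensional relative of the Friedrichs extension. Kraus, Cirac, Karnas
and Lewenstein \cite{KCKL} prove separability of certain quantum states by
subtracting rank-one terms until a normal matrix can be diagonalized.

\section{Continuous solutions of a parameter-dependent LMI}

Let $\bHM_n$ be the real space of Hermitian $n\times n$ matrices, and let
$\cD$ be a compact topological space, not necessarily Hausdorff. Spaces
$\cC(\cD,\cdot)$ of continuous functions carry the supremum norm.

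\begin{theorem}\label{cont}
Suppose $L:\cD\times\bR^l\to\bHM_n$ is continuous and affine in its second
argument, and for each $q\in\cD$ there is $h_q$ with $L(q,h_q)>0$. Then some
continuous function $h(\cdot)$, with values in the convex hull of the $h_q$,
satisfies
\begin{equation}\label{Lpos}
L(p,h(p))>0\qquad\forall p\in\cD .
\end{equation}
The continuous solutions of \eqref{Lpos} form an open subset of
$\cC(\cD,\bR^l)$.
\end{theorem}

\begin{proof}
The function $w_q(p)=\max\{0,\lambda_{\min}(L(p,h_q))\}$ is continuous, and
$w_q(q)>0$. By compactness, finitely many of these functions have an
everywhere positive sum. Summing over them, put
\[
h(p)=\sum w_q(p)h_q\Big/\sum w_q(p).
\]
Then $L(p,h(p))$ is a convex combination of positive definite matrices. For
any continuous solution, $\lambda_{\min}(L(p,h(p)))$ has a positive minimum on
$\cD$, and the coefficients of the affine map $L(p,\cdot)$ are bounded on
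$\cD$. This gives openness.
\end{proof}

Openness and the Weierstrass theorem give the following result of Bliman
\cite{B}, who obtained it from Michael's selection theorem.

\begin{corollary}\label{poly}
If, in addition, $\cD\subset\bR^k$, then \eqref{Lpos} has a polynomial
solution.
\end{corollary}

\section{Continuous multipliers in the S-procedure}

Let $F_0(p,x)$ and the components of $F(p,x)\in\bR^l$ be quadratic forms in
$x\in\bR^n$, or Hermitian forms in $x\in\bC^n$, continuous in $p\in\cD$. Let
$\cK^+\subset\bR^l$ be the dual of a cone $\cK$. The S-procedure asks for
$h:\cD\to\cK^+$ with
\begin{equation}\label{sproc}
F_0(p,x)>\langle h(p),F(p,x)\rangle\qquad\forall p\in\cD,\ x\ne0 .
\end{equation}

\begin{theorem}\label{sthm}
If \eqref{sproc} has a solution $h:\cD\to\cK^+$, then it has a continuous one.
The continuous $\bR^l$-valued solutions of \eqref{sproc} form an open set.
\end{theorem}

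\begin{proof}
Apply Theorem~\ref{cont} to the matrix $L(p,h)$ of the form
$F_0-\langle h,F\rangle$, choosing the $h_q$ in the convex set $\cK^+$.
\end{proof}

\section{Yakubovich lemma on an arc}\label{arc}

Fix $M,N\in\bC^{n\times n_z}$ and $\Theta_1,\Theta_2\in\bHM_2$ with
$\det\Theta_1<0$. For matrices $A,B$ of equal size, scalars included, put
\[
Q_i(A,B)=(A,B)(\Theta_i\otimes I)(A,B)^*,\qquad i=1,2.
\]
Represent $\lambda\in\bC\cup\{\infty\}$ as $\alpha/\beta$ with
$(\alpha,\beta)\ne0$. The equation $Q_1(\alpha,\beta)=0$ defines a circle
$\Gamma$ on the Riemann sphere. The \emph{frequency set} is
\[
\Sigma=\{\alpha/\beta\mid Q_1(\alpha,\beta)=0,\ Q_2(\alpha,\beta)\ge0\};
\]
in \cite{G} it is written $\Gamma_{\Theta_1}\cap\Omega_{\Theta_2}$. At
$\lambda=\infty$ the matrix $\lambda N-M$ is read as $N$. Call
$z\in\bC^{n_z}$ \emph{admissible} if $(\lambda N-M)z=0$ for some
$\lambda\in\Sigma$. Equivalently,
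\begin{equation}\label{adm}
Mz=\alpha x,\quad Nz=\beta x\qquad
\text{for some }x\in\bC^n\text{ and }\alpha/\beta\in\Sigma .
\end{equation}
The generalized Lyapunov operator and its adjoint for the trace inner product
are
\begin{align*}
\Lambda_{M,N,\Theta}(Z)&=(M,N)(\Theta\otimes Z)(M,N)^*,\\
\Lambda'_{M,N,\Theta}(H)&=(M^*,N^*)(\Theta^\top\otimes H)(M^*,N^*)^* .
\end{align*}
We abbreviate $\Lambda_i=\Lambda_{M,N,\Theta_i}$, so that
$\Lambda_i(WW^*)=Q_i(MW,NW)$.

\begin{theorem}[Iwasaki and Hara, 2005]\label{gkyp}
Suppose $\det\Theta_1<0$, $\Sigma\ne\emptyset$ and $G\in\bHM_{n_z}$. Then the
following statements are equivalent:

{\rm 1.} $z^*Gz>0$ for every admissible $z\ne0$.

{\rm 2.} There are $H_1,H_2\in\bHM_n$ with $H_2>0$ and
$G>\Lambda_1'(H_1)+\Lambda_2'(H_2)$.
\end{theorem}

The version quoted in \cite{G} also assumes that $\det\Theta_2<0$, that
$n_z>n$, and that $\Sigma$ has more than one point. None of this will be used.
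The classical lemma of Yakubovich \cite{Y} is the case $M=(A,B)$, $N=(I,0)$,
$\Theta_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\Theta_2=0$.

The proof rests on the following decomposition; compare \cite{IH},
\cite[Corollary~1]{PV} and \cite[Theorem~1]{CV}.

\begin{lemma}\label{split}
Suppose $\det\Theta_1<0$ and $\Sigma\ne\emptyset$. If $Z\ge0$,
$\Lambda_1(Z)=0$ and $\Lambda_2(Z)\ge0$, then $Z$ is a finite sum of matrices
$zz^*$ with $z$ admissible.
\end{lemma}

\begin{proof}
\emph{Send an endpoint to infinity.}
If $Q_2>0$ on all of $\Gamma$, replace $\Theta_2$ by $0$; this preserves
$\Sigma$ and the hypotheses. Since $\Gamma$ is connected and
$\Sigma\ne\emptyset$, there is now a row $(\alpha_0,\beta_0)\ne0$ at which
$Q_1$ and $Q_2$ both vanish. Take an invertible $2\times2$ matrix $P$ with
this first row. Replace $\Theta_i$ by $P\Theta_iP^*$ and $(M,N)$ by
$(M,N)(P^{-1}\otimes I)$. The operators $\Lambda_i$ do not change. Neither do
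the admissible vectors, since $(\alpha,\beta)$ in \eqref{adm} is just replaced
by $(\alpha,\beta)P^{-1}$. Both $\Theta_i$ now have upper left entry zero.
Hence $\infty\in\Sigma$ and
\begin{equation}\label{affine}
Q_i(A,B)=\gamma_iAB^*+\bar\gamma_iBA^*+\delta_iBB^*,
\qquad \delta_i\in\bR,\quad |\gamma_1|^2=-\det\Theta_1>0 .
\end{equation}

\emph{Remove the terms at infinity.}
Write $Z=WW^*$. Multiply $W$ on the right by a unitary matrix whose first
columns are a basis of $\ker NW$. Then $W=(W_0,W_1)$, where $NW_0=0$ and
$E=NW_1$ has independent columns. The columns of $W_0$ are admissible, with
$\lambda=\infty$, so it remains to decompose $W_1W_1^*$ (if $W_1$ is not
empty). By \eqref{affine}, $Q_i(MW_0,0)=0$. With $F=MW_1$ the hypotheses
therefore read
\[
Q_1(F,E)=0,\qquad Q_2(F,E)\ge0 .
\]

\emph{Diagonalize.}
Choose $Y$ with $YE=I$. The equation $Q_1(F,E)Y^*=0$ says that
$\gamma_1F=-E(\bar\gamma_1F^*Y^*+\delta_1I)$, so $F=ET$ for a square matrix
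$T$. Then $YQ_i(F,E)Y^*=Q_i(T,I)$, that is,
\begin{equation}\label{T}
\gamma_1T+\bar\gamma_1T^*+\delta_1I=0,\qquad
\gamma_2T+\bar\gamma_2T^*+\delta_2I\ge0 .
\end{equation}
By the first relation $\gamma_1T+\frac12\delta_1I$ is skew-Hermitian, so $T$
has an orthonormal basis of eigenvectors, $Tv_j=\lambda_jv_j$. Evaluating the
two forms in \eqref{T} at $v_j$ gives $\lambda_j\in\Sigma$. The vectors
$z_j=W_1v_j$ satisfy $Mz_j=ETv_j=\lambda_jNz_j$, so they are admissible, and
$\sum_jz_jz_j^*=W_1W_1^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gkyp}]
$2\Rightarrow1$. For $z$ as in \eqref{adm} we have
$z^*\Lambda_i'(H_i)z=Q_i(\alpha,\beta)\,x^*H_ix$. This is zero for $i=1$ and
nonnegative for $i=2$.

$1\Rightarrow2$. If statement 2 fails, then $G$ lies outside the open convex
set of matrices $S+\Lambda_1'(H_1)+\Lambda_2'(H_2)$ with $S>0$, $H_2>0$ and
$H_1\in\bHM_n$. Separation gives a Hermitian $Z\ne0$ such that
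\[
\tr(ZG)\le\tr(ZS)+\tr(\Lambda_1(Z)H_1)+\tr(\Lambda_2(Z)H_2)
\]
for all these $S,H_1,H_2$, and by continuity also when $S\ge0$, $H_2\ge0$.
Setting all three to zero gives $\tr(ZG)\le0$. Scaling them one at a time
gives $Z\ge0$, $\Lambda_1(Z)=0$ and $\Lambda_2(Z)\ge0$. By Lemma~\ref{split},
$Z=\sum z_jz_j^*$ with admissible $z_j$, not all zero. Statement 1 then gives
$\tr(ZG)=\sum z_j^*Gz_j>0$, a contradiction.
\end{proof}

\section{The matrix frequency-domain inequality}

Keep $M,N,\Theta_i$ as above. Let $G=(G_{ij})_{i,j=1}^m\in\bHM_{mn_z}$ have
blocks of size $n_z\times n_z$. For $H_1,H_2\in\bHM_{mn}$ put
\begin{equation}\label{Pi}
\Pi(H_1,H_2)=\Lambda'_{I_m\otimes M,\,I_m\otimes N,\,\Theta_1}(H_1)
+\Lambda'_{I_m\otimes M,\,I_m\otimes N,\,\Theta_2}(H_2).
\end{equation}

\begin{theorem}\label{mat}
Suppose $\det\Theta_1<0$, $\Sigma\ne\emptyset$, and either $m=1$ or
$\dim\ker(\lambda N-M)\le1$ for all $\lambda\in\Sigma$. Then the following
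statements are equivalent:

{\rm 1.} $(z^*G_{ij}z)_{i,j=1}^m>0$ for every admissible $z\ne0$.

{\rm 2.} There are $H_1,H_2\in\bHM_{mn}$ with $H_2>0$ and $G>\Pi(H_1,H_2)$.
\end{theorem}

\begin{proof}
Under either hypothesis, the nonzero admissible vectors of the pair
$(I_m\otimes M,I_m\otimes N)$ are exactly the vectors $c\otimes z$ with
$0\ne c\in\bC^m$ and $z\ne0$ admissible for $(M,N)$. Since
$(c\otimes z)^*G(c\otimes z)=c^*(z^*G_{ij}z)_{i,j}\,c$, the claim is
Theorem~\ref{gkyp} for that pair.
\end{proof}

\section{Yakubovich lemma with a parameter}

Now let $M,N,\Theta_1,\Theta_2$ and $G$ be continuous functions of $p\in\cD$.
Write $\Sigma(p)$ for the frequency set and $\Pi_p$ for the operator
\eqref{Pi} at $p$.

\begin{theorem}[Gusev, 2006]\label{main}
Suppose $\cD$ is compact, and $\det\Theta_1(p)<0$ and $\Sigma(p)\ne\emptyset$
for all $p\in\cD$. If $m>1$, suppose also that
$\dim\ker(\lambda N(p)-M(p))\le1$ for all $p\in\cD$ and
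$\lambda\in\Sigma(p)$. Then the following statements are equivalent:

{\rm 1.} $(z^*G_{ij}(p)z)_{i,j=1}^m>0$ whenever $p\in\cD$,
$\lambda\in\Sigma(p)$, $z\ne0$ and $(\lambda N(p)-M(p))z=0$.

{\rm 2.} There are $H_1,H_2\in\cC(\cD,\bHM_{mn})$ such that
\begin{equation}\label{plmi}
H_2(p)>0,\qquad G(p)>\Pi_p(H_1(p),H_2(p))\qquad\forall p\in\cD .
\end{equation}
The continuous pairs satisfying \eqref{plmi} form an open subset of
$\cC(\cD,\bHM_{mn}\times\bHM_{mn})$.
\end{theorem}

\begin{proof}
By Theorem~\ref{mat}, statement 1 holds if and only if the LMI
\[
\diag\bigl(H_2,\ G(p)-\Pi_p(H_1,H_2)\bigr)>0
\]
in $(H_1,H_2)$ is feasible for each $p$. Apply Theorem~\ref{cont} to this LMI.
\end{proof}

For $m>1$ the hypothesis in \cite[Theorem~6]{G} is that $n_z=n+1$ and
$\lambda N(p)-M(p)$ has rank $n$ on $\Sigma(p)$. The kernels then have
dimension one, so Theorem~\ref{main} contains that theorem.

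\section{Elimination of polynomial parameters}

Write $p^i=(p_1,\dots,p_i)$. Let $\cD^0$ be a point, and define the compact
sets
\begin{equation}\label{dom}
\cD^i=\{p^i\mid p^{i-1}\in\cD^{i-1},\
a_i(p^{i-1})\le p_i\le b_i(p^{i-1})\},\qquad \cD=\cD^k .
\end{equation}
Here $a_i,b_i$ are real polynomials (constants for $i=1$), and we assume
\begin{equation}\label{ab}
a_i\le b_i\quad\text{on }\cD^{i-1},\qquad i=1,\dots,k .
\end{equation}
Let $L(p,h)\in\bHM_m$ be polynomial in $p$ and affine in $h\in\bR^l$.

One step of the procedure of \cite{G} removes $p_k$. Put
$d=\lfloor(\deg_{p_k}L+1)/2\rfloor$ and $\zeta=(p_k^d,\dots,p_k,1)$. Each
power $p_k^s$ with $s\le2d$ equals $\zeta S\zeta^*$ for some real symmetric
matrix $S$. Hence
\[
L(p,h)=\bigl(\zeta\,G_{ij}(p^{k-1},h)\,\zeta^*\bigr)_{i,j=1}^m ,
\]
where $G=(G_{ij})$ is Hermitian, polynomial in $p^{k-1}$ and affine in $h$.
Fix any such $G$. Take $M=(I_d,0)$ and $N=(0,I_d)$ in $\bR^{d\times(d+1)}$,
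and
\[
\Theta_1=\begin{pmatrix}0&-\bi\\ \bi&0\end{pmatrix},\qquad
\Theta_2(p^{k-1})=\begin{pmatrix}-1&(a_k+b_k)/2\\
(a_k+b_k)/2&-a_kb_k\end{pmatrix},
\]
where $\bi^2=-1$. Choose a degree bound, and let $H_1,H_2$ be
$\bHM_{md}$-valued polynomials in $p^{k-1}$ within that bound, with a vector
$u$ of unknown real coefficients. The step replaces $L>0$ by
\begin{equation}\label{step}
R_1(p^{k-1},h,u):=G-\Pi_{p^{k-1}}(H_1,H_2)>0,\qquad
R_2(p^{k-1},h,u):=H_2>0 .
\end{equation}
If $d=0$, the $H_i$ are empty and the step simply keeps $L$.

Both $R_j$ are polynomial in $p^{k-1}$ and affine in $(h,u)$, so the step can
be applied to each of them, with fresh unknowns. After $k$ rounds no parameter
remains. Collect the resulting inequalities into one block-diagonal LMI
$R(h,h_{aux})>0$, where $h_{aux}$ lists all the added unknowns. Let $\cR$ be
the family of affine maps $R$ obtained as the degree bounds vary.

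\begin{theorem}[Gusev, 2006]\label{elim}
Suppose $L$ is polynomial in $p$ and affine in $h$, and $\cD$ is given by
\eqref{dom} and \eqref{ab}. Then
\[
\{h\mid L(p,h)>0\ \ \forall p\in\cD\}
=\bigcup_{R\in\cR}\{h\mid \exists h_{aux}:\ R(h,h_{aux})>0\}.
\]
\end{theorem}

\begin{proof}
We use induction on $k$; for $k=0$ we have $R=L$. Let $k\ge1$ and fix $h$. We
may assume $d\ge1$, since otherwise the step changes nothing. For the data
above, $\Gamma=\bR\cup\{\infty\}$, $Q_2(1,0)=-1$, and
$Q_2(\lambda,1)=(\lambda-a_k)(b_k-\lambda)$ for real $\lambda$. Thus
$\Sigma(p^{k-1})=[a_k,b_k]\ne\emptyset$. The kernel of $p_kN-M$ is spanned by
$\zeta^*$. So Theorem~\ref{main} applies on $\cD^{k-1}$, and its statement 1
says that $L(p,h)>0$ on $\cD$. By openness and the Weierstrass theorem, its
statement 2 holds if and only if it holds with polynomial $H_1,H_2$. Therefore
$L(p,h)>0$ on $\cD$ if and only if \eqref{step} holds on $\cD^{k-1}$ for some
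degree bound and some $u$. Now apply the induction hypothesis to $R_1$ and to
$R_2$, with $(h,u)$ in place of $h$.
\end{proof}

In \cite{G} the assumption is that $a_i<b_i$ at the points of $\cD$, which is
tacitly nonempty. This implies \eqref{ab}. Indeed, for $t\in[0,1]^k$ define
$p(t)$ recursively by $p_i=(1-t_i)a_i(p^{i-1})+t_ib_i(p^{i-1})$. Every point of
every $\cD^i$ is an initial segment of some $p(t)$. The set of $t$ for which
all the inequalities $a_i\le b_i$ hold at $p(t)$ is closed and nonempty. It is
also open, because for such $t$ we have $p(t)\in\cD$ and the inequalities are
strict. Hence it is the whole cube, which gives \eqref{ab}.

\section{Example. The role of the endpoint}

The smallest case already shows what the choice of an endpoint saves. Let
$M=(1,0)$, $N=(0,1)$, let $\Theta_1$ be as in the previous section, and let
$\Theta_2=\diag(-1,1)$. Then $\Sigma=[-1,1]$, and the admissible vectors are
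the multiples of $(\lambda,1)^\top$ with $\lambda\in\Sigma$. The matrix
$Z=I_2$ satisfies $\Lambda_1(Z)=\Lambda_2(Z)=0$.

The usual argument, with $W=I_2$, looks for a Hermitian contraction $T$ with
$MW=NWT$. This equation only gives
$T=\left(\begin{smallmatrix}\tau&1\\1&0\end{smallmatrix}\right)$, and $\tau$
must still be chosen to make $\|T\|\le1$. In higher dimensions that choice is
the completion problem described in the introduction.

Removing the term at an interior frequency does not help. At $\lambda=0$ the
term is $\diag(0,1)$, and the remainder $\diag(1,0)$ violates
$\Lambda_2\ge0$. At the endpoint $\lambda=1$ both forms vanish, so the
remainder keeps both constraints. The proof of Lemma~\ref{split} then gives,
with nothing left to choose,
\[
I_2=\tfrac12\begin{pmatrix}1\\1\end{pmatrix}(1,\ 1)
+\tfrac12\begin{pmatrix}-1\\1\end{pmatrix}(-1,\ 1).
\]

\end{document}
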